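# Almost Oblivious Network Design for Arbitrary Load Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Source-sink pairs must each pick a path in an undirected network, and an edge carrying total flow $x$ costs $\ell(x)$. Gupta, Hajiaghayi and Räcke showed that when $\ell$ is concave, the pairs can do well while knowing neither the traffic nor $\ell$. How much must a pair know when $\ell$ is an *arbitrary* nondecreasing function?

We show that the answer is roughly $\sqrt{\log N}$ bits, where $N$ bounds the size of the network, the number of pairs and their integer demands. Let $\alpha=2^{O(\sqrt{\log N\log\log N})}$.

- Each pair can be given a fixed menu of $\alpha$ paths with the following property. For every demand and every $\ell$, some choice from the menus costs at most $\alpha$ times the best single-path routing, once its edge flows are scaled down by $\alpha$. The scaling can be dropped if $\ell(2x)=O(\ell(x))$.
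- The same holds if each edge has its own load function, known in advance and with polynomially bounded finite values. In this setting the choice can also be made online in polynomial time.
- In both statements $\alpha$ must be $2^{\Omega(\sqrt{\log N})}$, even for a single sink and one known load function.

## 1 Introduction

We are given a connected undirected graph $G=(V,E)$ and $k$ *commodities* $(s_i,t_i)$. A *routing* of a demand vector $D$ sends the $D_i$ units of each commodity along one $s_i$-$t_i$ path. If edge $e$ carries total flow $f_e$, its *load* is $\ell(f_e)$. An *aggregation function*, such as $\sum$ or $\max$, turns the loads into a cost.

Gupta, Hajiaghayi and Räcke [11] introduced this framework in order to study *oblivious* algorithms, which fix all routes before seeing $D$ or $\ell$. For the sum of sub-additive loads they gave an $O(\log^2 n)$-competitive algorithm with one path per pair, and they asked which other load and aggregation functions can be handled. Englert and Räcke [8] answered this for $L_p$-norms.

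These results treat opposite regimes, in which flow should always merge or always spread. A general load function mixes the two. It may have a start-up cost, then a bulk discount, then a jump where new equipment is needed, and finally a hard limit. A single path per pair then loses a polynomial factor.

We therefore give each commodity a *menu* of paths. The menus are fixed obliviously, and only the choice within a menu may depend on the situation. A menu of size $K$ amounts to $\log K$ bits of information for the pair. This paper determines, up to a factor $\sqrt{\log\log N}$ in the exponent, how small menu size and loss can be made together.

### 1.1 Our Results

Throughout, $N$ bounds $|V|$, $|E|$, $k$ and the demands, which are nonnegative integers. A *load function* is any nondecreasing map $\ell:\mathbb Z_{\ge0}\to[0,\infty]$ with $\ell(0)=0$.

**One set of menus for all load functions.** The menus can imitate the whole load profile of any routing.

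**Theorem 1.1.** *Let $G$ have edge weights $w_e\in[1,N]$. There are an integer $\alpha=2^{O(\sqrt{\log N\log\log N})}$ and menus of size at most $\alpha$ with the following property. For every routing $f^*$ of every demand vector, there is a routing $f$ of the same demands from the menus such that*

$$w(\{e:f_e>\alpha x\})\le\alpha\cdot w(\{e:f^*_e>x\})\qquad\text{for all integers }x\ge0.\tag{1.1}$$

*Consequently, for every load function $\ell$,*

$$\sum_e w_e\,\ell(\lceil f_e/\alpha\rceil)\le\alpha\sum_e w_e\,\ell(f^*_e).$$

*For unit weights, the sum may be replaced by any symmetric, monotone, sub-additive aggregation function.*

**A different function on each edge.** Theorem 1.1 is derived from a result for non-uniform costs. Let $\mathrm{OPT}(D)$ be the minimum of $\sum_e\ell_e(f^*_e)$ over all routings $f^*$ of $D$.

**Theorem 1.2.** *Let each edge have a given load function $\ell_e$, and let all positive finite values of these functions be within a factor $N$ of each other. For every integer $1\le H\le\sqrt{\log N}$ there are $K=(\log N)^{O(H)}$ and menus of size at most $K$ from which every $D$ has a routing $f$ with*

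$$\sum_e\ell_e(\lceil f_e/K\rceil)\le K N^{1/H}\cdot\mathrm{OPT}(D).$$

*The menus can be built in randomized polynomial time. Given the menus, a deterministic polynomial-time algorithm finds such a routing online, as the commodities arrive.*

For $H=\lceil\sqrt{\log N/\log\log N}\rceil$, all factors are $2^{O(\sqrt{\log N\log\log N})}$. For edges with fixed charges and hard capacities, dividing the flow by $K$ means that capacities may be exceeded by a factor $K$. If $\ell_e(2x)\le c\,\ell_e(x)$ for a constant $c$, then $\ell_e(x)\le K^{O(1)}\ell_e(\lceil x/K\rceil)$. For such functions both theorems give ordinary competitive ratios of $2^{O(\sqrt{\log N\log\log N})}$.

**A nearly matching lower bound.**

**Theorem 1.3.** *For all integers $H\ge1$ and $R\ge4H+2$, there is an unweighted single-sink instance with $N=R^{O(H)}$ and one load function $\ell$ such that the following holds. For any menus of size less than $2^{H-1}$, some $0/1$ demand vector $D$ has no routing from the menus with $\sum_e\ell(\lceil f_e/\alpha\rceil)\le\alpha\,\mathrm{OPT}(D)$, where $\alpha=R/(4H+2)$.*

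Taking $R=2^H$ shows that menu size and loss cannot both be $2^{o(\sqrt{\log N})}$. In particular, the polylogarithmic guarantees for concave functions and $L_p$-norms do not extend to all load functions, even with polylogarithmic menus.

#### 1.1.1 A Note on the Proof

We reduce to links with a price and a capacity, and move traffic in packets of sizes $1,R,R^2,\dots$, where $R\approx k^{1/H}$. The main obstacle is that an optimal path may alternate between thick and thin links many times. The traffic sharing one thick link can scatter, and regroup differently at the next.

To remove this alternation we build networks $G_0,\dots,G_{H-1}$, independently of the demand. A path in $G_j$ describes a way of moving $R^j$ units together. We then show that a large enough part of any solution can be rerouted so that it climbs these levels once and descends once. Each level offers polylogarithmically many choices and loses a polylogarithmic factor. The factor $R$ is paid only once.

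### 1.2 Related Work

Menus of paths were introduced as *semi-oblivious routing* by Hajiaghayi, Kleinberg and Leighton [15]. The closest result to ours is due to Zuzic ⓡ Haeupler ⓡ Roeyskoe [23]. They obtain polylogarithmic menus and ratios for congestion, and for congestion plus dilation, by sampling from the oblivious routings of [21] and [9]. Our Lemma 2.1 is an abstract form of their sampling principle. For general load functions, the distributions from which to sample must first be constructed.

**Economies and diseconomies of scale.** Non-uniform *concave* costs admit polylogarithmic approximations [6]; see also [10]. Polylogarithmic bicriteria approximations are known for fixed charges with *uniform* capacities [1, 2, 17]. Our use of cut sparsification to form full packets follows [2, 17]. For non-uniform costs $\sigma_e+\xi_ex^p$, the offline and online ratios in [7, 20] grow as a power of $\max_e\sigma_e/\xi_e$; see also [18]. Those results extend to directed graphs. In undirected graphs with polynomially bounded data and fixed $p$, Theorem 1.2 gives ratio $N^{o(1)}$.

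**Length-constrained expanders.** Lemma 2.2 repackages two known ideas: the exponential demands of Haeupler, Räcke and Ghaffari [14], and the expander hierarchies used for flow shortcuts [12, 13]. We give a direct proof of the form that we need.

### 1.3 Basic Definitions

We assume that $N$ exceeds a large constant. We write $a\lesssim b$ for $a\le(\log N)^{O(1)}b$, where the exponent is an absolute constant.

A *network* is an undirected multigraph with positive integer capacities $u_e$ and positive integer lengths. In all our networks, these numbers and the numbers of vertices and edges are $N^{O(1)}$. Paths are simple and may consist of a single vertex; we remove loops after concatenating paths.

A *flow* $f$ gives weights $f_P\ge0$ to paths. Its *value* is $|f|=\sum_Pf_P$, its *volume* is $\sum_Pf_P\,\mathrm{len}(P)$, and its *congestion* is $\max_e\sum_{P\ni e}f_P/u_e$. We freely split a path into copies of smaller weight. The demand $qB$, for a multigraph $B$, asks for $q$ units between the ends of each edge of $B$.

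## 2 Network Design with Prices and Capacities

In this section the graph has $m\le N^2$ edges, called *links*. Link $e$ has an integer capacity $1\le u_e\le k$ and a price $c_e$, which is paid once if the link is used. Demands are $0$ or $1$, so $D$ is a set of commodities. Fix $1\le H\le\sqrt{\log N}$ and put

$$R=\lfloor k^{1/H}\rfloor+1,\qquad q_j=R^j,\qquad b=2mq_H .$$

Then $k<q_H\le N^2$. The core of the paper is the following theorem.

**Theorem 2.1.** *Suppose that all prices are positive multiples of $q_H$ and are at most $bk$. In randomized polynomial time one can build menus of size at most $K=(\log N)^{O(H)}$ that have the following property with high probability. Whenever $D$ can be routed with congestion $2$ on a set $F$ of links with $c(F)\le b|D|$, at least $|D|/K$ of its commodities can choose menu paths with congestion at most $K$ and price at most $KRb|D|$.*

### 2.1 Definitions and Preliminaries

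#### 2.1.1 Known Results

**(F1) Hop-constrained oblivious routing** [9, Theorem 3.1]. Given a network and $h\le N^{O(1)}$, each pair at distance at most $h$ has a distribution over paths of length $\lesssim h$, which can be sampled in polynomial time. If a demand is routable with congestion $\kappa$ on paths of length at most $h$, these distributions route it with congestion $\lesssim\kappa$. (The theorem is stated for unit lengths; we subdivide edges.)

**(F2) Flow-cut gap** [4, 19]. Let $M,M'$ be weighted graphs on the same set of at most $N$ vertices. If no cut weighs more in $M'$ than in $M$, then the demand $M'$ is routable in $M$ with congestion $O(\log N)$.

**(F3) Sampling cuts** [16]. If such a graph $M$ has minimum cut at least $q/8$, there is a multigraph $B$ on its vertices such that every cut of $qB$ weighs between $1$ and $O(\log N)$ times its weight in $M$. (Sample edges at rate $\Theta(\log N)/q$ per unit of weight.)

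**(F4) Padded partitions** [5]. For a metric on $N^{O(1)}$ points, one can find $O(\log N)$ partitions into sets of diameter at most $\Delta=O(\log N)$ such that every ball of radius $2$ lies inside a set of some partition.

**(F5) Hypercubes** [22]. In a hypercube, join both ends of each unit of demand to a common uniformly random vertex by fixing bits in order. If each vertex is an end of at most $a$ units, each edge has expected load at most $a$.

#### 2.1.2 Few Samples Suffice

**Lemma 2.1.** *Consider $N^{O(1)}$ items and $N^{O(1)}$ resources. Each item has a distribution over options, and each option puts a load in $[0,1]$ on each resource. Draw $t=\Theta(\log N)$ options for each item. With high probability, every set $J$ of items whose total expected load is at most $1$ on each resource can select one drawn option per item so that all loads are $O(\log^2N)$.*

*Proof.* Let there be $I$ items and $r$ resources. Fix $J$ and process its items in a fixed order. Let $z_e$ be the current loads, and put $\Phi=\sum_e(5/4)^{z_e}$. An item accepts a drawn option with load vector $a$ if $\sum_ea_e(5/4)^{z_e}$ is at most twice its expectation. If there is no such option, the item is skipped. By Markov's inequality this has probability at most $2^{-t}$, given the past.

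Accepting $a$ raises $\Phi$ by at most $\frac14\sum_ea_e(5/4)^{z_e}$. Loads only grow, so the hypothesis on $J$ gives $\Phi-r\le\Phi/2$ at the end. Thus all loads are $O(\log N)$.

Half or more of $J$ is skipped with probability at most $2^{|J|}2^{-t|J|/2}$. The sum of these bounds over all $J$ is at most $\sum_{s\ge1}(2I2^{-t/2})^s$, which is polynomially small. So with high probability every eligible set serves at least half of its items. The skipped items form an eligible set, and we repeat $O(\log N)$ times. ∎

#### 2.1.3 Layers and Absorption

A *layer* of a network is a partition of its vertices into *clusters*, together with vertex weights $A(v)\in[0,\infty]$. Clusters of different layers are regarded as distinct.

**Lemma 2.2.** *There are $\nu,\tau\lesssim1$ such that, for every network $\Gamma$ and $1\le h\le N^{O(1)}$, one can efficiently find at most $\nu$ layers with these properties.*

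*(a) Vertices in a common cluster are at distance at most $\tau h$. In a given layer, suppose that each pair of a demand lies in a common cluster, and each $v$ is an end of at most $A(v)$ units. Then the demand is routable with congestion $\lesssim1$ on paths of length at most $\tau h$.*

*(b) Every path $P$ of length at most $h$ is assigned a cluster containing it and a distribution $\pi_P$ on its vertices, independently of its direction. For every flow $f$ of congestion $1$ and every cluster $S$,*
$$\sum_{P\text{ assigned to }S}f_P\,\pi_P(v)\le A(v)\qquad(v\in S).$$

*Proof.* One layer has singleton clusters and $A=\infty$. It receives the one-vertex paths.

Let $\Gamma$ have $n$ vertices, and put $\gamma=6\ln(3n)+2$. We construct edge weights $x_0\equiv1,x_1,x_2,\dots$, and write $U_i=\sum_eu_ex_i(e)$. As long as $U_i\ge1$, put

$$A(v)=U_i/n+\sum_{e\ni v}u_ex_i(e).$$

For $x\ge0$, let $d_x$ be the distance under the edge weights $\mathrm{len}/h+x$. Define

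$$W_v(x)=\sum_zA(z)e^{-d_x(v,z)/\Delta},\qquad \Psi(x)=\gamma\sum_eu_ex(e)+\sum_vA(v)\ln W_v(x).$$

Let $x_{i+1}\ge0$ minimize $\Psi$ up to additive error $1$. We have $\sum_vA(v)=3U_i$ and $A(v)\le W_v\le3nA(v)$. Comparing with $x=0$ gives $\gamma U_{i+1}\le3U_i\ln(3n)+1$, and so $U_{i+1}\le U_i/2$. The process therefore reaches $U_i<1$ in $O(\log N)$ steps.

Each step takes polynomial time. Indeed, $\Psi$ is convex because $d_x$ is concave in $x$, and both its Lipschitz constant and its minimizers are polynomially bounded.

Step $i$ contributes the partitions of (F4) for $d=d_{x_{i+1}}$, each with the weights $A$.

For (b), let $P$ have at least one edge. Then $x_0(P)\ge1$, while $x_i(P)\le U_i<1$ for the last $i$. Choose $i$ with $x_i(P)\ge1>x_{i+1}(P)$. The path has $d$-length at most $2$, so a cluster of step $i$ contains it. Let $\pi_P$ pick an edge $e$ of $P$ with probability $x_i(e)/x_i(P)\le x_i(e)$, and then a random end of $e$. The required inequality follows from the definition of $A$.

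For (a), put $x=x_{i+1}$ and $p_v(z)=A(z)e^{-d(v,z)/\Delta}/W_v(x)$. Call a $v$-$z$ path *short* if its weight under $\mathrm{len}/h+x$ is at most $d(v,z)+1$. Take any $x'\ge0$ with $\sum_eu_ex'(e)=1$, and let $\delta(v,z)\le1$ be the least $x'$-weight of a short path. Then $d_{x+x'}\ge d+\delta$. Since $e^{-s}\le1-s/2$ on $[0,1]$,

$$-1\le\Psi(x+x')-\Psi(x)\le\gamma-\frac1{2\Delta}\sum_{v,z}A(v)p_v(z)\delta(v,z).$$

By linear programming duality, the demand $A(v)p_v(z)$ is routable on short paths with congestion $2\Delta(\gamma+1)$.

Fix a vertex $o$ in each cluster $S$. Let $\bar p_S$ be $p_o$ conditioned on $d(o,z)\le\Delta\ln(6n)$, an event of probability at least $1/2$. For $v\in S$, the triangle inequality gives $p_v\ge e^{-2}p_o\ge e^{-2}\bar p_S/2$. Hence all vertices $v$ can simultaneously send $A(v)$ units to the distribution $\bar p_S$ of their own cluster, with congestion $\lesssim1$ and length $\lesssim h$. Route each pair through this common distribution. ∎

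Fix these layers. A vector $a\ge0$ on a cluster $S$ is **$\kappa$-absorbable** if $\Gamma[S]$ has a flow of congestion at most $\kappa$, on paths of length at most $h$, in which each $v$ sends $a(v)$ and receives at most $\kappa A(v)$. Decreasing a vector preserves this property. Adding or scaling vectors adds or scales $\kappa$. We use two consequences of Lemma 2.2.

**(A1)** Consider a flow of congestion $\kappa$ on paths assigned to $S$. The vector of its starting points is $\kappa$-absorbable, and so is the vector of its finishing points. To see this, cut each path at a vertex drawn from $\pi_P$.

**(A2)** Suppose that each cluster contains a demand whose vector of endpoints is $\kappa$-absorbable. Then all these demands together are routable with congestion $\lesssim\kappa$ on paths of length at most $(\tau+2)h$. To see this, follow the absorbing flow from both ends of each pair, and connect the results by (a). The clusters of a layer are disjoint, and there are at most $\nu$ layers.

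For a multiset $Y$ of vertices, $QY$ denotes the vector with weight $Q$ on each member.

**Lemma 2.3.** *Suppose that $QY$ is $\kappa$-absorbable for some multiset $Y$ of $y\le N^{O(1)}$ vertices from a prescribed subset of $S$. Then in randomized polynomial time one can find such a multiset with $O(\kappa\log N)$ in place of $\kappa$.*

*Proof.* Solve a linear program for numbers $a_v\ge0$ on the prescribed subset, summing to $y$, and flows $g_v$ from $v$ of value $Qa_v$. The flows use paths of length at most $h$ in $\Gamma[S]$. Require that $\sum_vg_v$ meet the congestion and receiving bounds for $\kappa$, and that each $g_v$ meet them for $\kappa a_v$. The multiset $Y$ gives a feasible solution. The program has polynomial size because lengths are integers and $h\le N^{O(1)}$.

Draw $y$ vertices independently from $a/y$, and give each drawn $v$ the flow $g_v/a_v$. Each single draw meets the bounds for $\kappa$, and so does the expected total. Apply a Chernoff bound. ∎

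### 2.2 The Hierarchy of Networks

We use three parameters $\theta,\mu,\Lambda$. They are sufficiently large powers of $\log N$, fixed in this order. No factor hidden by $\lesssim$ will depend on $\Lambda$, $j$ or $H$. Put

$$\eta=1/(16\nu\theta),\qquad\kappa_j=\Lambda^{j+1}.$$

Since $H\le\sqrt{\log N}$, we have $\kappa_H\le N$.

Each network $G_j$ contains $V$. It also contains a *copy* of every link $e$ with $\kappa_ju_e\ge q_j$, having capacity $u_e$ and length $c_e/q_j$. The network $G_0$ contains nothing else.

To complete $G_{j+1}$, apply Lemma 2.2 to $G_j$ for every power of two $1\le h\le N^{10}$. For each resulting cluster $S$, add a *block*, which is a copy of $G_j[S]$ on new vertices. Call $v\in S\cap V$ a *port* of the block if the vector with weight $q_{j+1}$ on $v$ is $\kappa_{j+1}$-absorbable. Join each port $v$ to its copy by an edge of length $h$. The capacity of this edge is the total capacity at $v$ in $G_j[S]$; omit the edge if this is zero.

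Each edge of $G_j$ is copied $\lesssim1$ times. So the number of vertices and the total capacity grow by a factor $\lesssim1$ per level, and by induction they stay below $N^{10}$.

The first lemma says that full packets can be moved up a level.

**Lemma 2.4.** *Let $B$ be a multigraph on $V$. Suppose that $q_{j+1}B$ is routable in $G_j$ with congestion $\kappa\le\kappa_{j+1}/(2\nu)$ and volume $C\le N^9$. Then it is routable in $G_{j+1}$ with congestion $2\nu\kappa$ and volume $12C$.*

*Proof.* Consider an edge $vv'$ of $B$ with $v\ne v'$. Let its flow have average length $a$, and take a power of two $h\in[2a,4a)$. At least half of this flow uses paths of length at most $h$. At most $\nu$ clusters for this $h$ contain $v$, so a $1/(2\nu)$ fraction of the flow is assigned to a single cluster $S$.

Scale that part up to value $q_{j+1}$. By (A1), both $v$ and $v'$ are ports of the block of $S$. Route the flow through this block, on paths of length at most $3h\le12a$.

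After doing this for all edges of $B$, the congestion inside each block is at most $2\nu\kappa$. Flow on a port edge also uses an adjacent block edge, so the same bound holds on port edges. ∎

The second lemma translates paths of $G_j$ back to links. A *pipe* between two vertices is a unit flow $\varphi$ between them on the original links. We write $\varphi(e)$ for its load on $e$. Its *price* is the total price of the links that it uses.

**Lemma 2.5.** *There are numbers $\beta_j=(\log N)^{O(j)}$ such that every path $P$ of $G_j$ with ends in $V$ has a random pipe $\varphi_P$ between its ends with the following properties.*

*(i) The price of $\varphi_P$ is always at most $\beta_jq_j\,\mathrm{len}(P)$, and always $q_j\varphi_P(e)\le\beta_j\kappa_ju_e$.*

*(ii) If $f$ is a flow of congestion $1$ on such paths, then $\sum_Pf_P\,\mathbf E[\varphi_P(e)]\le\beta_ju_e$.*

*After polynomial-time preprocessing that succeeds with high probability, the pipes can be sampled in polynomial time.*

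Once the lemma holds at level $j$, define a random pipe $\psi_j(v,v',h)$ as follows. Draw a $v$-$v'$ path $P$ from (F1) for $G_j$ and $h$, and then draw $\varphi_P$. This gives:

**(P)** The pipe $\psi=\psi_j(v,v',h)$ has price $\lesssim\beta_jq_jh$ and satisfies $q_j\psi(e)\le\beta_j\kappa_ju_e$. If a demand on $V$ is routable in $G_j$ with congestion $\kappa$ on paths of length at most $h$, these pipes carry it with expected load $\lesssim\beta_j\kappa u_e$ on each link.

*Proof of Lemma 2.5.* For $j=0$, use $P$ itself and $\beta_0=1$.

Let $P$ be a path of $G_{j+1}$, and cut it at its vertices in $V$. Each piece is either a link copy or a passage through one block between two ports. For a link copy, use the link itself as the pipe.

For a passage of length $a$ between ports $v$ and $v'$, let $h'$ be the least power of two that is at least $(\tau+2)a$. The passage includes two port edges, so $a$ exceeds the parameter $h$ of its block. By (A2), $q_{j+1}$ units can be routed between $v$ and $v'$ in $G_j$, with congestion $\lesssim\kappa_{j+1}$ and length at most $h'$.

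Let $\chi$ be the average of $R$ independent pipes $\psi_j(v,v',h')$. Its price is $\lesssim\beta_jq_{j+1}a$. By (P), $q_{j+1}\chi(e)$ is a sum of independent terms, each at most $\beta_j\kappa_ju_e$, and its mean is $\lesssim\beta_j\kappa_{j+1}u_e$. By a Chernoff bound, with probability at least $1/2$ we have

$$q_{j+1}\chi(e)\lesssim\beta_j\kappa_{j+1}u_e\qquad\text{for all links }e.$$

The pipe for the passage is $\chi$ conditioned on this event.

Now give each link, as a capacity, the *maximum* load placed on it by the pipe of any piece. A cut separating the ends of $P$ separates the ends of some piece, so it has capacity at least $1$. Let $\varphi_P$ be a unit flow within these capacities. This proves (i) with $\beta_{j+1}\lesssim\beta_j$.

For (ii), bound the maximum by the sum. Link copies contribute at most $u_e$. The passages with a given $h'$ project to a flow in $G_j$ of congestion $\lesssim1$ on paths of length at most $h'$. By (P) they contribute $\lesssim\beta_ju_e$, since conditioning at most doubles expectations. There are $O(\log N)$ values of $h'$.

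Finally, the pipe for a passage depends only on $(v,v',h')$. To avoid recursive sampling, work upward through the levels and replace each of these distributions by the uniform distribution on a stored sample of polynomial size. Property (i) is preserved. By Hoeffding's inequality, with high probability each expected link load changes by at most $N^{-10}$. The passages of a flow of congestion $1$ have total weight at most $N^{10}$, so the sum in (ii) grows by at most $1$. ∎

### 2.3 The Menus

For $0\le j<H$, let $h_j$ be the least power of two that is at least $\mu\kappa_jRb$. At level $j$ we use the clusters of Lemma 2.2 for $G_j$ and $h_j$, and the pipes $\psi_j(\cdot,\cdot,(\tau+2)h_j)$.

**Lists.** Consider a level-$j$ cluster $S$, a power of two $1\le y\le4k$, and $Q\in\{q_j,q_{j+1}\}$. Apply Lemma 2.3 to $S\cap V$ with $\kappa=\mu\kappa_j$. If the linear program is feasible, we obtain a *list* $L=L(S,y,Q)$ of $y$ vertices such that $QL$ is $O(\mu\kappa_j\log N)$-absorbable.

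The entries of $L$ are called *hubs* if $Q=q_j$, and *stations of level $j+1$* if $Q=q_{j+1}$. Each commodity also has two *stations of level $0$*, at $s_i$ and $t_i$. Hubs and stations are distinct objects even when they sit at the same vertex.

**Options.** A level-$j$ *item* consists of:

- a level-$j$ station $\sigma$;
- a level-$j$ list $L(S,y,Q)$ whose cluster contains the vertex of $\sigma$;
- a weight $\omega\in[\eta q_j,2q_j]$ of the form $2^a$ with $a\in\mathbb Z$.

An *option* for the item is a uniformly random entry of the list, together with a random pipe $\psi$ from $\sigma$ to that entry. It puts load $\omega/(2Q)$ on the entry and load $q_j\psi(e)/(\Lambda\beta_j\kappa_ju_e)$ on link $e$. These loads lie in $[0,1]$. Draw options as in Lemma 2.1. Each station has $\lesssim1$ drawn options.

**Hypercubes.** Arrange each list of hubs as a hypercube, and draw one independent pipe for each hypercube edge. The degrees are $O(\log N)$, and each cluster has $O(\log N)$ lists. So (A2), (P) and a Chernoff bound show that, with high probability,

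$$\sum_{\text{level-}j\text{ hypercube pipes }\psi}q_j\psi(e)\lesssim\beta_j\kappa_ju_e\qquad\text{for all }j\text{ and }e.\tag{2.1}$$

**Routes.** A *route* for a commodity starts at each of its two level-$0$ stations and follows drawn options upward. The two chains must end at hubs of the same list. These hubs are joined through the hypercube pipes by (F5). Each route thus defines a distribution over $s_i$-$t_i$ paths, and each commodity has $(\log N)^{O(H)}$ routes.

Apply Lemma 2.1 once more, with routes as items and paths as options. A path puts load $1/(K_0u_e)$ on each of its links, where $K_0=(\log N)^{O(H)}$ is fixed at the end of Section 2.4. The menu of a commodity consists of all paths drawn for its routes.

### 2.4 Analysis of the Menus

Assume that all the random steps succeeded. This event does not depend on the demand. Fix $D\ne\emptyset$ and $F$ as in Theorem 2.1.

We select options level by level, guided by a flow that exists only in the analysis. A *state of level $j$* consists of options selected at the lower levels, a set $\Pi$ of level-$j$ stations, and a flow $f$. Each path of $f$ is labelled with a commodity of $D$ and with two stations of $\Pi$ at its ends. We require the following.

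**(S1)** Each commodity has total weight at most $1$. The two stations of a path are reached by selected options from the respective level-$0$ stations of its commodity. Each station of $\Pi$ is reached in this way from at most $\kappa_jq_j$ level-$0$ stations.

**(S2)** The path ends at each station have total weight at most $q_j$. Also, $|\Pi|\le\theta|f|/q_j$ and $|f|\ge|D|/\kappa_j$.

**(S3)** The flow lies in $G_j+F_j$. Here $F_j\subseteq F$ is a set of links with $\kappa_ju_e\ge q_j$, added to $G_j$ with length zero. The flow has congestion at most $\kappa_j$ and volume at most $C:=\kappa_jRb|f|$.

The given routing in $F$ is a state of level $0$. From a state of level $j$ we shall either finish or reach level $j+1$. Write $q=q_{j+1}$.

We first bring the ends of many paths to a few vertices, which we call *depots*.

**Lemma 2.6.** *There are $Q\in\{q_j,q\}$, a subflow $g$ of $f$ with $|g|\ge|f|/4$, and a set $Z\subseteq V$ with $|Z|\le\theta|f|/Q$, as follows. Each path of $g$ has two* legs*, which are paths in $G_j$ of length at most $h_j$ from its two stations to depots in $Z$. With the weights of their paths, the legs have congestion $\lesssim\kappa_j$. Moreover, one of two cases holds.*

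*(Finish) $Q=q_j$, and the two legs of each path are reverses of each other.*

*(Advance) $Q=q$, $j+1<H$ and $|Z|\le4|f|/q$. There are a multigraph $B$ on $V$ and a set $F_{j+1}\subseteq F$ of links with $\kappa_ju_e\ge q$ such that:*

- *$qB$ is routable in $G_j$ with congestion $\lesssim\kappa_j$ and volume $\lesssim C$;*
- *the demand joining the two depots of each path is routable in $B+F_{j+1}$, with load $\lesssim q$ on each edge of $B$ and congestion at most $\kappa_j$ on $F_{j+1}$.*

*The hidden factors do not depend on $\theta$ or $\mu$.*

*Proof.* Call a link of $F_j$ *heavy* if it carries at least $q$ units. Move the flow on every other link of $F_j$ to its copy in $G_j$. This adds volume at most $Rc_e$ per link, and

$$R\,c(F)\le Rb|D|\le C.\tag{2.2}$$

The flow now has congestion at most $2\kappa_j$ and volume at most $2C$.

Suppose that at least half of it avoids heavy links. Let $g$ be that part, let $Z$ be the set of vertices of the stations in $\Pi$, and take each path and its reverse as legs. Apart from the length bound, which we impose at the end, this is the first case.

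Otherwise, let $g$ be the part that uses heavy links, and let $F_{j+1}$ be the set of heavy links. A heavy link has $q\le\kappa_ju_e$. Its existence gives $q\le|f|\le k<q_H$, so $j+1<H$.

*Forming full packets.* A path of $g$ consists of a head, heavy links separated by segments in $G_j$, and a tail. Define a weighted multigraph $M$ on the ends of the heavy links. Each nontrivial segment gives an edge with the weight of its path. Each heavy link gives an edge of weight $q$. Routing these edges on the segments and on the link copies shows that $M$ is routable in $G_j$. The congestion is at most $3\kappa_j$, and by (2.2) the volume is at most $3C$.

Start with all vertices of $M$ in one part. While the graph induced on some part has a cut of weight less than $q/8$, split the part along that cut. Suppose that $p$ parts result. The total weight $X$ of edges between parts is at most $pq/8$.

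No heavy link is cut. So each part contains a heavy link and is visited by at least $q$ units of $g$. The number of parts in which a path uses a heavy link is at most one plus its number of cut segments. Hence

$$pq\le|g|+X\le|g|+pq/8 .$$

It follows that $pq\le\frac87|g|$ and $X\le\frac17|g|$. Discard the paths that have a cut segment. At least $\frac37|f|$ remains.

Apply (F3) to the graph that $M$ induces on each part, and let $B$ be the union of the results. By (F2), $qB$ is routable in $M$ with congestion $O(\log^2N)$. This gives the required routing of $qB$ in $G_j$. Again by (F2), the surviving segments are routable in $B$ with load $O(q\log N)$ per edge.

*Choosing depots.* The graph $B$ is connected on each part. Take a spanning tree of each part and walk around it, using each edge twice. Place the inner end of each surviving head and tail at the first visit to its vertex. Cut the resulting sequence into consecutive groups of weight $q$, allowing the last group to be lighter. The first vertex of each group is its depot. Then

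$$|Z|\le2|f|/q+p\le4|f|/q .$$

Moving all groups to their depots along the walk puts load at most $2q$ on each edge of $B$. Use the routing of $qB$ in $G_j$ to extend the heads and tails by these moves. This gives legs of congestion $\lesssim\kappa_j$ and volume $\lesssim C$. To join the two depots of a path, use its two moves in $B$, its heavy links, and the routing of its segments in $B$.

*Bounding lengths.* In both cases the legs have volume $\lesssim C\le h_j|f|/\mu$. For large $\mu$, the paths having a leg longer than $h_j$ weigh at most $|f|/8$. Discard them. More than $|f|/4$ remains. ∎

The depots depend on the demand. The next lemma replaces them with the precomputed lists. Assign each leg to a cluster by Lemma 2.2(b).

**Lemma 2.7.** *After reducing $g$ to a subflow of value at least $|f|/8$, the following holds. Each cluster $S$ with an assigned leg has a list $L_S=L(S,y_S,Q)$ and a multiset $Y_S$ of depots such that:*

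*(a) $QY_S$ is absorbable with parameter $\lesssim\kappa_j$. The legs assigned to $S$ can be distributed among the copies of their depots in $Y_S$, with weight at most $Q$ per copy.*

*(b) $y_S\le2|Y_S|$ and $\sum_S|Y_S|\le2|f|/Q+\nu|Z|$.*

*(c) For each station $\sigma$ with a leg assigned to $S$, we can select a drawn option from $\sigma$ to $L_S$. If the legs follow these options, each entry receives leg weight $O(Q\log^2N)$. Each entry is reached from at most $\kappa_{j+1}Q$ level-$0$ stations.*

*(d) The selected pipes have total price $\lesssim\beta_j\kappa_jRb|D|$, and satisfy $\sum_\psi q_j\psi(e)\lesssim\Lambda\beta_j\kappa_ju_e$.*

*Proof.* Let $a_S$ be the weight of the legs assigned to $S$. Let $a_{\sigma,S}$ be the part of it from station $\sigma$, and $a_{S,z}$ the part going to depot $z$.

Whenever $0<a_{\sigma,S}<\eta q_j$ or $0<a_{S,z}<\eta Q$, discard all paths that contribute to that quantity. Each pair causes at most one such deletion, and each vertex lies in at most $\nu$ clusters. The total loss is at most

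$$\nu\eta\,(|\Pi|q_j+|Z|Q)\le|f|/8 .$$

Let $Y_S$ contain $\lceil a_{S,z}/Q\rceil$ copies of each depot $z$. Then $QY_S$ is at most $1+1/\eta$ times the vector $(a_{S,z})_z$. So (A1) proves (a), with a hidden factor that depends on $\theta$ but not on $\mu$.

Let $y_S\ge1$ be the least power of two with $y_SQ\ge a_S$. Then $y_S\le\min(2|Y_S|,4k)$, and (b) follows. Any $y_S$ members of two copies of $Y_S$, each with weight $Q$, form a $\mu\kappa_j$-absorbable vector when $\mu$ is large. Hence the list $L(S,y_S,Q)$ exists.

For each positive $a_{\sigma,S}$, take the item $(\sigma,L_S,\omega)$ with $a_{\sigma,S}\le\omega<2a_{\sigma,S}$. We check that this set of items satisfies the hypothesis of Lemma 2.1. The expected load on an entry of $L_S$ is at most $2a_S/(2Qy_S)\le1$.

For the links, consider the demand in which each item spreads $q_j$ units evenly over its list. We have $q_j\le a_{\sigma,S}/\eta$. So the station side of this demand is at most $1/\eta$ times the vector of starting points of the legs, and the list side is at most $QL_S/\eta$. Both sides are absorbable with parameter $\lesssim\kappa_j$. By (A2) and (P), the expected value of $\sum q_j\psi(e)$ is $\lesssim\beta_j\kappa_ju_e$. The normalized link loads are therefore at most $1$ when $\Lambda$ is large.

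Lemma 2.1 now selects options with all normalized loads $O(\log^2N)$. This gives the weight bound in (c) and the load bound in (d). Every item has $\omega\ge\eta q_j$, so each entry receives $\lesssim Q/q_j$ options. With (S1), this proves the rest of (c).

Finally, there are at most $\nu|\Pi|\lesssim|D|/q_j$ selected pipes, each of price $\lesssim\beta_jq_jh_j$. ∎

**Lemma 2.8.** *In the case (Advance), these selections extend to a state of level $j+1$.*

*Proof.* For each $S$ in use, combine $L_S$ and $Y_S$. Duplicate some members once to make their number a power of two, and place a hypercube on them. Add the edges of these hypercubes to $B$.

Since $|Z|\le4|f|/q$, Lemma 2.7(b) shows that there are $\lesssim|f|/q$ new edges. By Lemma 2.7(a) and (A2), they can carry $q$ units each in $G_j$, with congestion $\lesssim\kappa_j$ and length $\lesssim h_j$. So the enlarged demand $qB$ is still routable in $G_j$ with congestion $\lesssim\kappa_j$ and volume $\lesssim C$. As $C=O(N^7)$ and $\Lambda$ is large, Lemma 2.4 applies to it.

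Relabel each path of $g$ with the two entries that its legs were sent to. Connect each entry to the depot of the corresponding leg by (F5), and connect the two depots as in Lemma 2.6. By Lemma 2.7(a) and (c), every edge of $B$ has load $\lesssim q$. Lemma 2.4 turns this into a flow in $G_{j+1}+F_{j+1}$ of value at least $|f|/8$, congestion $\lesssim\kappa_j$ and volume $\lesssim C$.

Divide all weights by $\Theta(\log^2N)$, so that each entry has weight at most $q$. Call the result $f'$. Let $\Pi'$ be the set of entries of the lists $L_S$. Then

$$|\Pi'|\le(4+8\nu)|f|/q\le O(\nu\log^2N)\,|f'|/q .$$

The factor $O(\nu\log^2N)$ does not depend on $\theta$, $\mu$ or $\Lambda$, and we choose $\theta$ to exceed it.

From $f$ to $f'$, the bounds on value, congestion and volume per unit of value worsen by factors $\lesssim1$. Choosing $\Lambda$ to exceed these factors gives (S2) and (S3) at level $j+1$. Lemma 2.7(c) gives (S1). ∎

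*Proof of Theorem 2.1.* The case (Finish) occurs at some level $j<H$. The two legs of each surviving path are then assigned to the same cluster $S$, so their selected options end at hubs of the same list $L_S$. The commodity of the path therefore has a route made of selected options.

Each commodity has weight at most $1$. So at least $|f|/8\ge|D|/(8\kappa_H)$ commodities have such a route. Choose one for each of them.

By (S1), a selected pipe of level $i$ is used at most $\kappa_iq_i$ times. By Lemma 2.7(c) and (F5), a hypercube pipe carries at most $\kappa_{j+1}q_j$ units in expectation. Lemma 2.7(d) and (2.1) now bound the expected load on each link by $K_0u_e$, for some $K_0=(\log N)^{O(H)}$ independent of $D$. By the last application of Lemma 2.1, the commodities can choose paths drawn for these routes with congestion $O(K_0\log^2N)$.

These paths stay within the selected pipes and the hypercube pipes of the lists $L_S$. By Lemma 2.7(b), there are $\lesssim|D|/q_j$ such hypercube pipes, each of price $\lesssim\beta_jq_jh_j$. Adding the prices from Lemma 2.7(d) over all levels gives a total of $(\log N)^{O(H)}Rb|D|$. ∎

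## 3 Network Design with Arbitrary Load Functions

### 3.1 Non-uniform Load Functions

We first show that small menus make the choice of paths easy, even online. The algorithm combines the exponential tolls of [3] with paying towards all menu paths at once.

**Lemma 3.1.** *Let the links have prices in $\{0\}\cup[1,N]$, and let the menus have size at most $K\le N^{O(1)}$. Suppose that the arriving commodities have a choice of menu paths with congestion $K$ and price $C^*$. Then a deterministic online algorithm that does not know $C^*$ achieves congestion $O(K\log N)$ and price $O(KC^*)$.*

*Proof.* The algorithm works in phases, each with a guess $C$ that starts at $1/(8K)$. Within a phase, let $z_e$ be the load on $e$ divided by $Ku_e$, and record how much of each price has been paid. Define

$$\mathrm{toll}(P)=\frac Cm\sum_{e\in P}\frac{(3/2)^{z_e}}{Ku_e}.$$

An arriving commodity picks the menu path that minimizes unpaid price plus toll. Let $\rho$ be this minimum. For each of its menu paths in turn, it pays $\rho$ towards the unpaid price of that path, or all of that price if less remains. The chosen path is then fully paid.

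Let $T$ be the sum of the values $\rho$ in the phase, and let $\Phi=\sum_e(3/2)^{z_e}$. Each arrival raises $\Phi$ by at most $m\rho/(2C)$. Hence $\Phi\le m+mT/(2C)$.

Let $P^*$ be the commodity's path in the comparison solution. The amount paid on $P^*$ grows by at least $\rho-\mathrm{toll}(P^*)$. If $C\ge C^*$, summing over the phase gives

$$T\le C+(C/m)\Phi\le2C+T/2,$$

so $T\le4C$.

Whenever an arrival would make $T>4C$, double $C$ and process that arrival in a fresh phase. In each phase $\Phi\le3m$, so the congestion is $O(K\log N)$, and at most $4KC$ is paid. If $C^*=0$, there is one phase and less than $1$ is paid, so only free links are used. Otherwise the last guess is at most $2C^*$, and the total price is $O(KC^*)$.

It remains to keep the congestion from adding up over phases. For this, do not reset the loads $z_e$ when a phase ends; reset only $T$ and the payments. Suppose that a phase starts with potential $\Phi_0$, and use $\Phi_0$ in place of $m$ in the toll. The same calculation gives $T\le4C$ when $C\ge C^*$, and $\Phi\le3\Phi_0$ throughout the phase. Since $C^*\le mN$, there are $O(\log N)$ phases. Thus $\Phi\le N^{O(1)}$ at the end, and the total congestion is $O(K\log N)$. ∎

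*Proof of Theorem 1.2.* We may assume that $\mathrm{OPT}(D)$ is finite and that all positive finite costs lie in $[1,N]$. First suppose that the demands are $0$ or $1$.

*Links.* Replace each edge $e$ by parallel links of capacities $u=1,2,4,\dots\le k$ and prices $\ell_e(u)$, omitting those of infinite price. Move the optimal flow on $e$ to the largest link whose capacity does not exceed that flow. This gives a routing of congestion at most $2$ on a set $F$ with $c(F)\le\mathrm{OPT}(D)$.

Conversely, consider a routing on links with congestion $K'$. If $u$ is the largest capacity that it uses on $e$, then $f_e\le2K'u$. Hence $\sum_e\ell_e(\lceil f_e/(2K')\rceil)$ is at most its price.

*Scaling.* For a power of two $\lambda$, round each $\lambda c_e$ up to a positive multiple of $q_H$, and delete the links whose rounded price exceeds $bk$. Theorem 2.1 gives menus for these prices.

Let $D'\subseteq D$ be nonempty. If $c(F)>0$, take $\lambda$ with

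$$b|D'|/4<\lambda c(F)\le b|D'|/2 .$$

Rounding adds at most $mq_H=b/2$, so Theorem 2.1 applies to $D'$ and $F$. It serves a $1/K$ fraction of $D'$ at original price at most $4KR\,c(F)$. If $c(F)=0$, use one fixed $\lambda>bk$, which deletes all links of positive price.

Only $O(\log N)$ values of $\lambda$ can occur, and we take the union of their menus. After $O(K\log N)$ rounds, all of $D$ is served. The congestion is $(\log N)^{O(H)}$ and the price is $(\log N)^{O(H)}R\cdot\mathrm{OPT}(D)$. Lemma 3.1 attains bounds of the same form online, and $R\le2N^{1/H}$.

*General demands.* Divide the demands into $t=O(\log N)$ classes $[2^a,2^{a+1})$. Treat class $a$ as a unit-demand instance with load functions $x\mapsto\ell_e(2^ax)$. Its optimum is at most $\mathrm{OPT}(D)$. Take the union of the menus of all classes. If class $a$ puts $n_{a,e}$ paths on $e$, then

$$\lceil f_e/(2tK)\rceil\le\max_a2^a\lceil n_{a,e}/K\rceil .$$

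Summing the guarantees of the classes and enlarging $K$ completes the proof. ∎

### 3.2 Unknown Load Functions

At the precision that we need, there are few different load profiles. We can therefore prepare menus for all of them.

*Proof of Theorem 1.1.* Let $H=\lceil\sqrt{\log N/\log\log N}\rceil$ and $r=\lfloor N^{1/H}\rfloor+1$. All edge flows are at most $N^2<r^{2H}$. Given $f^*$, put

$$n_j=w(\{e:f_e^*\ge r^j\}).$$

Define a load function $\hat\ell$ on $[r^j,r^{j+1})$ as follows. It is $\infty$ if $n_j=0$. Otherwise it is $1/\hat n_j$, where $\hat n_j$ is $n_j$ rounded up to a power of two. Under the functions $\ell_e=w_e\hat\ell$, the routing $f^*$ costs at most $2H$.

Only $(\log N)^{O(H)}$ functions $\hat\ell$ can arise. Apply Theorem 1.2 to each, with $N^4$ in place of $N$, and take the union of the menus. Then some routing $f$ from the menus satisfies

$$\sum_ew_e\hat\ell(\lceil f_e/K\rceil)\le\beta:=2HKN^{4/H}.$$

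So for every $j$, the edges with $\lceil f_e/K\rceil\ge r^j$ have weight at most $2\beta n_j$.

Let $\alpha$ be the least integer that is at least $Kr$, $2\beta$ and the menu size. For $x=0$, inequality (1.1) follows by taking $j=0$. For $x\ge1$, choose $j$ with $r^{j-1}\le x<r^j$. Then $f_e>\alpha x$ implies $f_e>Kr^j$, and $n_j\le w(\{e:f^*_e>x\})$. This proves (1.1).

Now let $\ell$ be any load function. Since $\lceil f_e/\alpha\rceil>x$ exactly when $f_e>\alpha x$, the bound for sums follows by integrating (1.1) over the level sets of $\ell$.

For unit weights, sort the values $\lceil f_e/\alpha\rceil$ in decreasing order, and divide them into $\alpha$ classes by position modulo $\alpha$. By (1.1), each class, padded with zeros, is dominated by a permutation of $f^*$. This remains true after applying $\ell$. Symmetry, monotonicity and sub-additivity give the last claim. ∎

### 3.3 A Lower Bound for Small Menus

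*Proof of Theorem 1.3.* Put $\ell(1)=1$ and $\ell(x)=R^{3a}$ for $R^{2a-2}<x\le R^{2a}$, where $1\le a\le H$. Keep $\ell$ constant beyond $R^{2H}$.

Take a complete $R^3$-ary tree of height $H$, and join its root to a sink. Each leaf has one commodity to the sink. The edges above the leaves have weight $1$. For $1\le a\le H$, replace the edge above each node of height $a$ by a *gadget* of parallel edges:

- one *thick* edge of weight $R^{-a}$;
- $R$ *thin* edges, each of weight $R^{1-a}$.

Multiplying all weights by $R^H$ and subdividing gives an equivalent unweighted instance of size $R^{O(H)}$.

A *pattern* chooses $x_a\in\{R^{2a-1},R^{2a}\}$ for each $1\le a\le H$. Put $x_0=1$. Starting from the root, let each retained node of height $a$ retain a uniformly random set of $x_a/x_{a-1}\le R^3$ children. Let $D$ be the set of retained leaves. Every retained gadget of height $a$ is crossed by exactly $x_a$ commodities.

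Call the thin edges *correct* at height $a$ if $x_a=R^{2a-1}$, and call the thick edge correct otherwise. Spreading the flow evenly over the correct edges costs exactly $x_a$ per gadget. So $\mathrm{OPT}(D)\le(H+1)|D|$.

Suppose that a routing has scaled cost $\sum_ew_e\ell(\lceil f_e/\alpha\rceil)\le\alpha(H+1)|D|$. Call a gadget of height $a$ *expensive* if its scaled cost is at least $Rx_a$. At most $\alpha(H+1)|D|/R$ commodities cross an expensive gadget.

An incorrect edge with more than $\alpha R^{2a-2}$ units makes its gadget expensive. Indeed, such a thick edge costs at least $R^{2a}=Rx_a$, and such a thin edge costs at least $R^{2a+1}=Rx_a$. So in every other gadget, at most $\alpha x_a/R$ commodities use incorrect edges. Altogether, the fraction of $D$ that uses any incorrect edge is at most

$$\alpha(2H+1)/R=1/2 .$$

Suppose that the menus allow such a routing for every $D$. A random member of the random set $D$ is a uniformly random leaf. Hence, for each pattern, at least half of all leaves have a menu path that is correct at every height. A path is correct for only one of the $2^H$ patterns. The average menu therefore has at least $2^{H-1}$ paths. ∎

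## 4 Open Problems

The upper and lower bounds differ by a factor $\sqrt{\log\log N}$ in the exponent. Our construction loses a polylogarithmic factor per level, while the lower bound forces only two choices per level. Which is the truth?

Theorem 1.3 limits menus, and says nothing about algorithms that may use any path. It would also be interesting to characterize the load functions for which menu size and loss can both be polylogarithmic.

Finally, our load functions depend only on the total flow on an edge. The framework of [11] also allows them to distinguish between commodities. We do not know how far small menus extend in that direction.
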